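# Limits of Approximation for the Competitive Facility Location Problem on Planar Networks with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the competitive facility location problem on planar networks with bounded degree and bounded service radius. The demands are independent random variables with a common mean in a fixed interval $[1,\beta]$, and both sides know them before moving. Let $B$ be the total demand. For every $\delta>0$ and a degree bound depending on $\delta$, we prove that it is $\Sigma_2^p$-hard, under randomized reductions, to decide whether the Leader's optimal profit is at least $(1/4-\delta)B$ or at most $\delta B$. The reduction chooses the network and the opening costs, but not the demands. Unless the polynomial hierarchy collapses, this rules out upper bounds and approximate solutions with any constant relative precision for arbitrary degree bounds, even if an integer programming solver is available. For uniformly distributed demands, we give a polynomial algorithm whose upper bound exceeds the profit of its solution by at most $(1/2+\delta)B$ with probability at least $1-\delta$.

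**Keywords:** *two-level programming, competitive location, upper bound, hardness of approximation, random demand, planar network*

## INTRODUCTION

In the competitive facility location problem, two firms, first the Leader and then the Follower, open facilities at fixed costs, and every consumer goes to the open facility it likes best. Beresnev and Mel'nikov [4], continuing [3], obtained an upper bound for the Leader's profit from a classical facility location problem and improved the accompanying solution by local search. They tested the method on networks with a limited service radius and random demands. The bound was about twice the optimum, which they found too coarse to guarantee the quality of a solution in advance. This leaves a basic question. What precision can be guaranteed for random demands if, as in [4], we may solve single-level integer programs?

The earlier negative results concern the worst case. Mel'nikov [13] studied the complexity of solving this problem exactly. Related games with prescribed numbers of facilities are $\Sigma_2^p$-hard on graphs [15] and in the plane [6], and are hard to approximate on general graphs [15]. Such reductions prescribe the demands, so they do not explain what happens on random data. Random perturbations can remove worst-case obstacles [16], and planarity usually helps too [2]. There is also a specific reason to expect tractability when both are present. Aizenman and Wehr [1] proved that independent noise destroys the ability of a boundary to switch a large planar system between two macroscopic states. Dario, Harel, and Peled [5] extended this to every fixed weighted average of the perturbed quantities. The usual way of amplifying a hardness gap, in which one small gadget switches a large region, is therefore unavailable.

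We show that the problem nevertheless remains inapproximable. Consider planar networks of bounded degree and bounded service radius, with independent demands of common mean in $[1,\beta]$, and let $B$ be the total demand. Theorem 1 states that it is $\Sigma_2^p$-hard, under randomized reductions, to distinguish optimal profit $(1/4-\delta)B$ from optimal profit $\delta B$. The degree bound depends on $\delta$, and the opening costs are chosen by the reduction. Since the hardness is at the second level of the hierarchy, an integer programming solver does not help. Theorem 2 shows that the constant $1/4$ is within a factor of two of the truth: for uniform demands, an error of $(1/2+\delta)B$ can be certified in polynomial time with probability $1-\delta$.

The main step is to build a market in which the Follower has many almost equally profitable replies that capture very different sets of consumers, however the demands fall. A small gadget then decides whether the Leader can predict the reply. The construction combines concatenated codes [8] and coset coding [18] with the observation, familiar from the random energy model [7], that the maximum of many sums fluctuates far less than a single sum.

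Section 1 fixes the model. Section 2 studies an auxiliary problem on a tree. Section 3 realizes it on a planar network and proves Theorem 1. Section 4 proves Theorem 2 by adapting the multiscale method of [1, 5].

## 1. STATEMENT OF THE PROBLEM

We use the network version of Problem $(L,F)$ from [4]. A graph with edge lengths has vertex set $I$, where $|I|=n$, and every vertex is both a possible location and a consumer. Consumer $j$ has a demand $b_j$ and a radius $d_j\ge0$. Let $A_j$ be the set of vertices within distance $d_j$ of $j$. The Leader opens a set $X\subset I$ at costs $f_i\ge0$, and then the Follower opens a set $Z\subset I\setminus X$ at costs $g_i\ge0$. If $A_j$ meets $X\cup Z$, then consumer $j$ pays $b_j$ to the owner of the nearest open facility, with ties resolved by a fixed order. Otherwise it pays nothing.

Denote by $L(X,Z)$ and $F(X,Z)$ the incomes of the Leader and the Follower minus their opening costs. A *reply* to $X$ is a set $Z$ maximizing $F(X,Z)$. Following the noncooperative rule of [4], let $L(X)$ be the least value of $L(X,Z)$ over the replies, and put $L^*=\max_XL(X)$. Our proofs apply to all replies, so this convention plays no role.

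Let $\mathcal N(\Delta)$ be the class of planar networks with degrees at most $\Delta$, edge lengths at least 1, radii at most $\Delta$, and arbitrary nonnegative rational costs. Demands lie in $[1,\beta]$. They are drawn after the network and the costs are fixed, and are revealed to both sides. Put $b(S)=\sum_{j\in S}b_j$ and $B=b(I)$. The bracket $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

## 2. AN AUXILIARY PROBLEM ON A TREE

Fix an integer $k_0\ge200$ and put $\rho=100/k_0$. For $k>k_0$, put $\ell_k=k^{50}$ and $s_k=k^{48}$.

**Lemma 1.** *Let $k>k_0$, $\ell=\ell_k$, and $s=s_k$. Suppose that a real function $\Phi$ on $\Omega=(\mathbb F_2^{k-1})^{\ell}$ changes by at most $D$ when one of the $\ell$ positions is changed. Let $G:\mathbb F_2^k\times\mathbb F_2^s\to\Omega$ be a uniformly random affine map. With probability at least $1-3\cdot2^{-k}$, both of the following hold:*

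(a) *the images of any two distinct arguments agree in at most $\ell/k^2$ positions;*

(b) *the numbers $\max_r\Phi(G(a,r))$, $a\in\mathbb F_2^k$, differ by at most $5k^3D$.*

*Proof.* The linear part of $G$ sends a nonzero vector to a uniform element of $\Omega$. Hence (a) fails with probability at most
$$2^{k+s}\binom{\ell}{s}2^{-(k-1)s}\le2^k\,(ek^22^{2-k})^s\le2^{k-s}\le2^{-k}.$$

Let $\nu$ be the uniform measure on $\Omega$. Let $\vartheta$ be the least value of $\Phi$ with $\nu\{\Phi>\vartheta\}\le2^{-s-2k}$. With probability at least $1-2^{-k}$, no image has $\Phi>\vartheta$.

Put $C_i=\{\Phi\ge\vartheta-iD\}$, so that $\nu(C_0)>2^{-s-2k}$. The Loomis–Whitney inequality [12] states that $|C|^{\ell-1}$ is at most the product of the sizes of the $\ell$ projections of $C\subset\Omega$ that omit one position. Thus some such projection of $C_i$ has size at least $|C_i|^{1-1/\ell}$. Its full preimage lies in $C_{i+1}$, whence $\nu(C_{i+1})\ge\nu(C_i)^{1-1/\ell}$. For $i=5k^3$ we obtain
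$$-\log_2\nu(C_i)\le(s+2k)e^{-5k/s}\le s-2k,$$
where the last inequality uses $s\ge10k$.

For fixed $a$, the $2^s$ points $G(a,r)$ are uniform and pairwise independent. The expected number of them in $C_i$ is at least $2^{2k}$. By Chebyshev's inequality, all of them miss $C_i$ with probability at most $2^{-2k}$. A union bound over $a$ shows that, with probability at least $1-2^{1-k}$, all maxima in (b) lie in $[\vartheta-5k^3D,\vartheta]$. □

Consider a rooted tree whose vertices, called *cells*, have levels $k_0,\dots,K$. The leaves have level $k_0$, and a cell of level $k>k_0$ has $\ell_k$ children. Let $k(v)$ be the level of $v$. Let $N_k$ be the number of leaves under a cell of level $k$, with $N_{k_0}=1$, and put $N=N_K$. Given a positive integer $D_{k_0}$, put $D_k=6k^3D_{k-1}$.

Each leaf $v$ has a function $\psi_v:\mathbb F_2^{k_0}\to\mathbb R$ whose oscillation (maximum minus minimum) is less than $D_{k_0}$. Each inner cell $v$ has an independent random map $G_v$ as in Lemma 1, with positions indexed by its children. A *configuration* $\omega$ assigns a label $a_v\in\mathbb F_2^{k(v)}$ to every cell and a key $r_v\in\mathbb F_2^{s_{k(v)}}$ to every inner cell. Put
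$$E(\omega)=\sum_{v\text{ leaf}}\psi_v(a_v)-\sum_{v\text{ inner}}\ \sum_{c\text{ child of }v}D_{k(c)}\,[a_c\ne G_v(a_v,r_v)_c].\tag{1}$$

Let $\alpha$ range over the $Q=2^{k_0+1}$ affine functions $\mathbb F_2^{k_0}\to\{0,1\}$, and put $H=QN$. Define $\chi(\omega)\in\{-1,1\}^H$ by $\chi_{v,\alpha}=2\alpha(a_v)-1$, where $v$ is a leaf. Exactly half of its coordinates equal 1. For $a\ne a'$, the pair $(\alpha(a),\alpha(a'))$ is equidistributed, so
$$\langle\chi(\omega),\chi(\omega')\rangle=Q\cdot\#\{\text{leaves }v:\ a_v=a'_v\}.\tag{2}$$

In Section 3, the pairs $(v,\alpha)$ will be districts, and $\chi_{v,\alpha}=1$ will mean that the Follower stays out of the district.

**Lemma 2.** *Fix the functions $\psi_v$. With probability at least $0.98$ over the maps $G_v$, for every $x\in\{0,1\}^H$ there is a configuration $\omega$ with*
$$E(\omega)\ge\max E-D_K,\qquad\langle x,\chi(\omega)\rangle\le\sqrt{2\rho}\,H.$$

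*Proof.* Let $M_v(a)$ be the maximum of the part of (1) inside the subtree of $v$, subject to $a_v=a$. For a cell $v$ of level $k>k_0$,
$$M_v(a)=\max_r\sum_c\widehat M_c\big(G_v(a,r)_c\big),\qquad\widehat M_c(\sigma)=\max_{a'}\big\{M_c(a')-D_{k-1}[a'\ne\sigma]\big\}.$$
Each $\widehat M_c$ has oscillation at most $D_{k-1}$ and is independent of $G_v$.

Call an inner cell $v$ of level $k$ *good* if $G_v$ satisfies Lemma 1(a) and the oscillation of $M_v$ is less than $D_k$. Call all leaves good. By Lemma 1, a cell of level $k$ is bad with probability at most $3\cdot2^{-k}$. If $c$ is good, then the only maximizer in $\widehat M_c(\sigma)$ is $a'=\sigma$.

Choose optimal configurations $\omega_v^a$ of the subtrees recursively, using the displayed formulas. For bad $v$, put $\rho_v=1$. For good $v$, let $\rho_v$ be the maximum over $a\ne a'$ of the fraction of leaves with the same label in $\omega_v^a$ and $\omega_v^{a'}$. In particular, $\rho_v=0$ at the leaves.

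If $v$ is good and $a\ne a'$, then the two images under $G_v$ differ at all but a fraction $k^{-2}$ of the children. A good child at which they differ receives two different labels. Therefore
$$\rho_v\le[v\text{ is bad}]+k^{-2}+\frac1{\ell_k}\sum_c\rho_c.$$
The expectation of $\rho_v$ at the root is thus at most $\sum_{k>k_0}(k^{-2}+3\cdot2^{-k})\le2/k_0$. By Markov's inequality, its value is at most $\rho<1$ with probability at least $0.98$.

In this event the root is good, so all $2^K$ root configurations $\omega^a$ satisfy $E(\omega^a)\ge\max E-D_K$. By (2), the mean $\bar\chi$ of the vectors $\chi(\omega^a)$ satisfies
$$\|\bar\chi\|_2^2\le(2^{-K}+\rho)H\le2\rho H.$$
Hence $\langle x,\bar\chi\rangle\le\sqrt{2\rho}\,H$, and one of the $\omega^a$ is as required. □

We now add a weak incentive, which the root can switch off, to make $\langle x,\chi\rangle$ small. Give each cell a bit $e_v$, and put
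$$t=\frac{D_K}{\rho N},\qquad\lambda_v=\frac1{2Q}\sum_\alpha(1-x_{v,\alpha}\chi_{v,\alpha})\in[0,1].$$
For $\pi\in\{0,1\}$, define
$$\Psi_\pi=E(\omega)+t\sum_{v\text{ leaf}}e_v\lambda_v-t\sum_{v\text{ inner}}\ \sum_{c\text{ child of }v}N_{k(c)}[e_c>e_v]-\pi\,tNe_{\rm root}.\tag{3}$$

**Lemma 3.** *If $(\omega,e)$ maximizes $\Psi_1$, then $\omega$ maximizes $E$. If the conclusion of Lemma 2 holds and $(\omega,e)$ maximizes $\Psi_0$, then $\langle x,\chi(\omega)\rangle\le(\sqrt{2\rho}+2\rho)H$.*

*Proof.* Let $\pi=1$. Every leaf with $e_v=1$ belongs to the subtree of a cell that is charged in one of the last two terms of (3). Thus $\Psi_1\le E$, with equality for $e\equiv0$. This proves the first claim.

For $\pi=0$, we have
$$\Psi_0\le E(\omega)+\frac{tN}2-\frac t{2Q}\langle x,\chi(\omega)\rangle,$$
with equality for $e\equiv1$. Comparing a maximizer with the configuration from Lemma 2 gives
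$$\langle x,\chi(\omega)\rangle\le\sqrt{2\rho}\,H+2QD_K/t=(\sqrt{2\rho}+2\rho)H.\qquad\square$$

## 3. HARDNESS OF APPROXIMATION

Given a Boolean formula $\varphi(\xi,\eta)$ of size $M$, call $\xi$ a *witness* if $\varphi(\xi,\eta)$ is false for all $\eta$. Deciding whether a witness exists is $\Sigma_2^p$-complete [17].

Enlarging $\beta$, we assume that it is an integer. Put $\theta=\beta k_0$ and $D_{k_0}=2\beta\theta Q+2$. Let $K$ be the least level with $N_K\ge M^{50}$. Then $N$ is polynomial in $M$, and by padding $\varphi$ we may assume that $K$ is sufficiently large. In this section, the constants in $O(\cdot)$ depend only on $\beta$ and $k_0$. Take
$$\psi_v(a)=\sum_\alpha w_{v,\alpha}\,\alpha(a)+\tau_{v,a}.\tag{4}$$
The numbers $w_{v,\alpha}\in[0,2\beta\theta]$ will be determined by the demands. The $\tau_{v,a}$ are independent and uniform on $\{1/R,2/R,\dots,1\}$, where $R$ is the least power of two with $R\ge100H$. The oscillation of $\psi_v$ is less than $D_{k_0}$.

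The $\tau_{v,a}$ serve for isolation, as in [14]. The maximum of $E$ subject to $a_v=a$, minus its maximum subject to $a_v\ne a$, equals $\tau_{v,a}$ plus a quantity independent of $\tau_{v,a}$. This difference vanishes with probability at most $1/R$. Consequently, with probability at least $0.99$,
$$\text{all maximizers of }E\text{ have the same leaf labels.}\tag{5}$$

We realize (3) first by a circuit, then by a planar formula, and finally by a network.

A *weighted circuit* is a Boolean circuit with fan-in and fan-out at most 2 whose nodes may carry real weights, possibly several each. Its *value* at an input is the sum of the weights carried by the nodes equal to 1. The *load* of a node is the sum of the absolute values of the weights carried by it and by the nodes reachable from it.

Put $W_{k_0}=1$ and $W_k=\ell_kD_{k-1}$ for $k>k_0$. The *Leader's bits* are the coordinates of $x\in\{0,1\}^H$ and of $W_K$ vectors $\xi^i$. Define a weighted circuit as follows.

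1. The inputs include $W_k$ copies of the variables $(a_v,r_v,e_v)$ of each cell of level $k$. Every term of (1) and (3) involving a cell and its child is replaced by its average over all pairs of copies.
2. At a leaf $v$, a node $o_{v,\alpha}$ computes $\alpha(a_v)$ and carries $w_{v,\alpha}$. A node computing $[a_v=a]$ carries $\tau_{v,a}$. The nodes computing $e_v[x_{v,\alpha}\chi_{v,\alpha}\le0]$ and $e_v[x_{v,\alpha}\chi_{v,\alpha}<0]$ each carry $t/(2Q)$.
3. The $i$th copy of the root, with bit $e^i$, has extra inputs $\eta^i$. A node computing $e^i\wedge\neg\varphi(\xi^i,\eta^i)$ carries $-tN/W_K$.
4. For each Leader's bit $y$ there is an input $\bar y$, its *sensor*. It carries two weights, $-1/2$ and $(1-y)w$, for some $w\in[1,\beta]$. In items 2 and 3, the circuit uses $1-\bar y$ in place of $y$.

All weights other than $w_{v,\alpha}$ and $(1-y)w$ are called *fixed*.

**Lemma 4.** *All loads are bounded by an integer $\Lambda=O(1)$. Consider an input of maximal value. If there is no witness, its leaf labels are those of a maximizer of $\Psi_0$. If all $\xi^i$ equal a witness, its leaf labels are those of a maximizer of $\Psi_1$.*

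*Proof.* Every node is reachable from an input, so it suffices to bound the loads of the inputs. Since $6k^3\le\ell_k$, we have $tN_k\le D_k/\rho$ and $D_k\le W_k$ for $k>k_0$. A variable in a copy of an inner cell of level $k$ therefore has load at most
$$\frac{\ell_k(D_{k-1}+tN_{k-1})+D_k+tN_k}{W_k}\le2(1+1/\rho).$$
The variables of a leaf have load $O(1)$. For large $K$, both $t$ and $tN/W_K=6K^3/(\rho\ell_K)$ are less than $1/2$. This bounds the loads of the $\eta^i$ and of the sensors.

The two weights of a sensor sum to at least $1/2$ if $y=0$ and to $-1/2$ if $y=1$. The other weights reachable from it total less than $1/2$ in absolute value. Thus $\bar y=1-y$ at every maximum.

If there is no witness, an optimal choice of the $\eta^i$ makes all nodes of item 3 equal to zero. If all $\xi^i$ equal a witness, these nodes equal $e^i$. In the respective cases, the value is a constant plus the mean of $\Psi_0$ or $\Psi_1$ over independent uniform choices of one copy of each cell. Identical copies realize every value of $\Psi_\pi$. Hence, at a maximum, every choice of copies maximizes $\Psi_\pi$. Each leaf has only one copy, and the claim follows. □

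Call the pair consisting of $o_{v,\alpha}$ and the sensor of $x_{v,\alpha}$ a *link*.

**Lemma 5.** *One can construct in polynomial time a CNF formula $\Gamma$ of size $O(N)$, with clauses of bounded length and a designated variable for every node of the circuit, such that:*

(a) *the variable–clause graph, together with an edge for each link, is planar, and every variable has degree at most 3 in it;*

(b) *every input of the circuit extends to a satisfying assignment in which the designated variables equal the values of the nodes;*

(c) *if an assignment violates $m$ clauses, then the designated variables violate the relations of at most $\kappa m$ gates, where $\kappa$ is an absolute integer constant.*

*Proof.* Assign to each cell its inputs, the gates that copy them, and the subcircuits of the terms joining it to its children. Assign the subcircuits of items 2 and 3, with their sensors, to the corresponding leaves and to the root. Write each gate as at most four clauses. Every edge of the variable–clause graph then stays within one cell or joins adjacent cells.

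Let $T_v$ count the vertices and edges that involve $v$. An inner cell of level $k$ takes part in $O(W_{k+1}^3)$ averaged terms. Each is computed by $O(W_{k+1}^2)$ gates because the maps $G_v$ are affine. Thus $T_v=O(W_{k+1}^5)$, with an extra $O(W_KM)$ at the root, and $T_v=O(1)$ at a leaf. Since $D_k\le D_{k_0}N_k^{4/50}$, we obtain
$$\sum_vT_v^2=O\Big(N+W_K^2M^2+N\sum_k(k+1)^{500}N_k^{-1/5}\Big)=O(N).$$

Draw the tree as disjoint discs joined by disjoint ribbons. Put the vertices assigned to a cell on the boundary of its disc, with the two ends of each link consecutive. Draw edges as chords in general position inside the discs and as parallel lines inside the ribbons. There are $O(\sum_vT_v^2)$ crossings, and no link is crossed.

Replace each crossing by Lichtenstein's gadget [10]. This is a fixed CNF formula with a planar variable–clause graph and four terminals on the outer face. An assignment to the terminals extends to a satisfying assignment exactly when opposite terminals are equal. Along each old edge, join the variable and the successive gadgets by equality clauses, and let the old clause use the last copy.

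Finally, replace every variable of degree greater than 3 by a cycle of copies joined by implications, with one copy for each incident edge. Designate the copy carrying the link if there is one, and any copy otherwise. This gives (a) and (b).

The relation of a gate can fail only if a violated clause is one of its own clauses, lies on one of their edges, or belongs to the cycle of a variable involved in these. Each clause is relevant in this way to a bounded number of gates. This gives (c). □

We now build the network. Let $\mu$ be the mean demand and let $u$ be a large integer, to be chosen last. Put
$$P=u^2,\qquad h=\kappa\Lambda+1,\qquad\gamma=\Lambda+3\beta h+1.$$

There are three kinds of *sites*: one for each literal of each variable of $\Gamma$, one for each Leader's bit, and a site $z_{v,\alpha}$ for each pair $(v,\alpha)$. The *site of a node* is the site of the positive literal of its designated variable. Every site has a pendant vertex, its *guard*, at distance 5.

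A *district of size $m$* is a hub with $m-1$ pendant vertices at distance 1. The hubs are joined to sites as follows.

| District | Size | Joined by length 10 to | Joined by length 11 to |
|---|---|---|---|
| of a variable | $(\gamma+\Lambda+1)u$ | its two literals | |
| of a clause | $hu$ | its literals | |
| of a Leader's bit | $u$ | the site of the bit | the site of its sensor |
| coupling $(v,\alpha)$ | $2\theta u$ | $z_{v,\alpha}$ and the site of $o_{v,\alpha}$ | |
| main $(v,\alpha)$ | $P$ | $z_{v,\alpha}$ | the site of $x_{v,\alpha}$ |

All radii equal 12. The only sites or guards within the radius of a district vertex are therefore the sites joined to its hub.

The network is planar. Indeed, among at most three edges at a variable, those of each sign are consecutive, so the variable can be split into its two literals. Here a link counts as a positive edge. Each link becomes a path through a coupling district, a main district, and the district of a bit. Everything else is pendant. The degrees are bounded by a constant depending on $u$, and only $O(uN)$ vertices lie outside the main districts.

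The Leader's cost is $\mu P/2$ at the sites of the $x_{v,\alpha}$, zero at the sites of the bits of the $\xi^i$, and $\beta n+1$ elsewhere. Thus only sets $X$ that encode the Leader's bits can be profitable.

The Follower's cost is $\gamma u$ at a literal site, reduced at the site of a node by $u$ times the sum of its fixed weights. It is $\mu P+\theta u$ at each $z_{v,\alpha}$ and zero at the guards. Elsewhere it is a constant exceeding the largest possible demand of a ball of radius 12, so the Follower never opens there.

Let $B_{v,\alpha}$ be the demand of the main district $(v,\alpha)$. Call this district *regular* if $|B_{v,\alpha}-\mu P|<\theta u$.

**Lemma 6.** *The demands alone determine numbers $w_{v,\alpha}\in[0,2\beta\theta]$ and sensor weights $w\in[1,\beta]$ with the following property. If $X$ encodes the Leader's bits, then every reply to $X$ describes an input of maximal value. For this input, the Follower stays out of a regular main district $(v,\alpha)$ if and only if $\chi_{v,\alpha}=1$.*

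*Proof.* Opening a guard is free and affects only the guard and its site. We may therefore assume that all guards are open. The Follower's income from sites and guards then depends only on $X$.

Let $B'$ be the demand of the coupling district $(v,\alpha)$, and let $g=\mu P+\theta u$. After optimizing the decision at $z_{v,\alpha}$, the Follower's profit from the main and coupling districts is
$$B'+\max\{0,B_{v,\alpha}-g\}\qquad\text{or}\qquad\max\{0,B_{v,\alpha}+B'-g\},$$
according to whether the site of $o_{v,\alpha}$ is open or closed. Neither expression depends on $X$. Define $uw_{v,\alpha}$ as their difference, which lies in $[0,B']\subset[0,2\beta\theta u]$. Since $B'\ge2\theta u$, for a regular district the site $z_{v,\alpha}$ is closed in the first case and open in the second.

The district of a bit $y$ pays the Follower exactly when $y=0$ and the site of the sensor is open. Define $uw$ as its demand.

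Up to a constant, the Follower's profit is now a sum of three parts: the demand of the variable and clause districts that it serves, the amount $-\gamma u$ for each open literal, and $u$ times the weights of the nodes whose sites are open.

If both literals of a variable are open, closing one gains at least $(\gamma-\Lambda-3\beta h)u>0$. If neither is open, opening one gains at least $u$. A reply therefore describes an assignment to $\Gamma$.

Suppose that this assignment violates $m\ge1$ clauses, which costs at least $hum$. Keep its circuit inputs and pass to the satisfying assignment from Lemma 5(b). The designated values change only at nodes reachable from one of at most $\kappa m$ violated gates. The weight lost is at most $\kappa m\Lambda u<hum$, contradicting optimality.

So the reply satisfies $\Gamma$, and its profit is a constant plus $u$ times the value of the circuit. By Lemma 5(b), this value is maximal. □

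**Theorem 1.** *Fix $\beta\ge1$, a rational $\mu\in[1,\beta]$, and $\delta>0$. There are a constant $\Delta$ and a randomized polynomial algorithm that transforms a formula $\varphi$ into a network of $\mathcal N(\Delta)$ with the following property. Let the demands be independent of each other and of the algorithm, lie in $[1,\beta]$, and have mean $\mu$. Then, with probability at least $0.9$,*
$$L^*\ge(1/4-\delta)B\ \text{ if }\varphi\text{ has a witness},\qquad L^*\le\delta B\ \text{ otherwise}.$$

*Proof.* Use the network above. Its random ingredients are the maps $G_v$ and the numbers $\tau_{v,a}$.

The expectation of $|B_{v,\alpha}-\mu P|$ is at most $\beta u$. Hence, with probability at least $0.99$,
$$\sum_{v,\alpha}|B_{v,\alpha}-\mu P|\le100\beta uH.\tag{6}$$
In this event, at most $100\beta H/\theta=\rho H$ main districts are irregular. The functions (4) are independent of the maps $G_v$, so Lemma 2 applies. With probability at least $0.96$, its conclusion holds together with (5) and (6). Assume this from now on.

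Put $B_0=\mu PH$. Choose the constant $u$ so large that the right-hand side of (6), plus the largest possible demand outside the main districts, is at most $\rho B_0$. This is possible because these quantities are $O(uN)$, whereas $B_0\ge u^2N$. Then $|B-B_0|\le\rho B_0$.

If a regular main district had demand exactly $\mu P$, it would contribute $\frac12\mu P\,x_{v,\alpha}\chi_{v,\alpha}$ to the Leader's profit, including the opening cost. Accounting for the deviations (6), the irregular districts, and the other vertices, we find that every reply $Z$ satisfies
$$\Big|L(X,Z)-\frac{B_0}{2H}\langle x,\chi\rangle\Big|\le2\rho B_0.\tag{7}$$

Suppose that a witness exists. By (5), all maximizers of $E$ have the same vector $\chi^*$, which does not depend on $X$. Let the Leader set every $\xi^i$ equal to the witness and take $x_{v,\alpha}=[\chi^*_{v,\alpha}=1]$. By Lemmas 6, 4, and 3, every reply has $\chi=\chi^*$. Thus $\langle x,\chi\rangle=H/2$, and (7) gives
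$$L^*\ge(1/4-2\rho)B_0.$$

If there is no witness, the same lemmas give $\langle x,\chi\rangle\le(\sqrt{2\rho}+2\rho)H$ for all choices of the Leader's bits. Hence
$$L^*\le(\sqrt{\rho/2}+3\rho)B_0.$$
Taking $k_0$ sufficiently large proves the theorem. □

**Corollary.** *Let the demands be as in Theorem 1, rational, and samplable in polynomial time. Fix $C\ge1$ and $\delta>0$. Unless the polynomial hierarchy collapses, there is $\Delta$ for which no randomized polynomial algorithm with an NP oracle performs either of the following tasks, with probability $0.9$ over the demands and its own choices, on every network of $\mathcal N(\Delta)$:*

(a) *find a number $UB$ with $L^*\le UB\le\max\{CL^*,\ L^*+(1/4-\delta)B\}$;*

(b) *find a set $X$ with $L(X)\ge\min\{L^*/C,\ L^*-(1/4-\delta)B\}$.*

*Proof.* Apply Theorem 1 with a parameter $\delta'$ such that $2\delta'<\delta$ and $(C+1)\delta'<1/4$, and sample the demands. With probability at least $0.8$, a witness exists exactly when $UB\ge(1/4-\delta')B$ in case (a), and exactly when $L(X)>\delta'B$ in case (b). The value $L(X)$ is computable with an NP oracle by the two-stage procedure of [4].

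Thus $\Sigma_2^p\subset\mathrm{BPP}^{\rm NP}\subset\mathrm P^{\rm NP}/\mathrm{poly}$. The hierarchy then collapses by the Karp–Lipton theorem [9] relative to an NP oracle. □

In particular, under the same assumption, no upper bound obtained by solving polynomially many single-level integer programs of polynomial size has a constant relative precision on all these classes.

## 4. AN UPPER BOUND AND AN APPROXIMATE SOLUTION WITH GUARANTEED PRECISION

Consider a network of $\mathcal N(\Delta)$ and let $\beta>1$. Call consumer $j$ *interior* to $S\subset I$ if $A_j\subset S$. Let $\partial S$ be the set of consumers for which $A_j$ meets both $S$ and its complement.

For disjoint $X,Z\subset S$, define $L_S(X,Z)$ and $F_S(X,Z)$ by counting income from interior consumers only. Let $\mathcal R_S(X)$ consist of the sets $Z$ for which $F_S(X,Z)$ is within $\beta|\partial S|$ of its maximum. Put
$$U(S)=\max_X\max_{Z\in\mathcal R_S(X)}L_S(X,Z),\qquad V(S)=\max_X\min_{Z\in\mathcal R_S(X)}L_S(X,Z).$$
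Let $X_S$ attain $V(S)$. These quantities depend only on the demands in $S$, and $0\le V(S)\le U(S)\le b(S)$.

**Lemma 7.** *Let $\mathcal P$ be a partition of $I$, and let $n_\partial$ consumers be interior to none of its parts. For $X=\bigcup_{S\in\mathcal P}X_S$,*
$$LB:=\sum_{S\in\mathcal P}V(S)\le L(X)\le L^*\le\sum_{S\in\mathcal P}U(S)+\beta n_\partial=:UB.$$

*Proof.* Let $Z$ be a reply to any set $X'$. Changing $Z$ inside $S$ affects only the interior consumers and those in $\partial S$. Hence $Z\cap S\in\mathcal R_S(X'\cap S)$. Moreover, $L(X',Z)$ is the sum of the values $L_S(X'\cap S,Z\cap S)$ plus a number in $[0,\beta n_\partial]$. Both bounds follow. □

Fix $\varepsilon\in(0,1)$. Call $S$ *settled* if $U(S)-V(S)\le b(S)/2+5\beta\varepsilon|S|$.

**Lemma 8.** *For every $c_1>0$ there are $p>0$ and $r_0$, depending only on $c_1$, $\beta$, and $\varepsilon$, with the following property. Let $|S|=r\ge r_0$ and $|\partial S|\le c_1\sqrt r$. Fix arbitrary demands on a set $S'\subset S$ with $|S'|\le\varepsilon r$, and let the other demands be independent and uniform on $[1,\beta]$. Then $S$ is settled with probability at least $p$.*

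*Proof.* Choose a smooth function $\zeta$ on $[1,\beta]$ that vanishes at both ends, satisfies $0\le\zeta(b)\le b$, and has $\mathbb E(b_j-\zeta(b_j))\le\varepsilon$. Put $v_j=\zeta(b_j)$ on $S\setminus S'$ and $v_j=0$ on $S'$. With probability at least $1/2$,
$$b(S)-v(S)\le(\beta+2)\varepsilon r.\tag{8}$$

Put $q=\lceil1/\varepsilon\rceil$, $t=2\beta c_1/(\varepsilon\sqrt r)$, and $b^l=b-ltv$ for $l=0,\dots,q$. For large $r$, we have $qt\|\zeta'\|_\infty\le1/2$ and $\|b^l-b\|_1\le\varepsilon r$. In particular, each map $b_j\mapsto b_j^l$ is an increasing bijection of $[1,\beta]$. Write $U^l$ and $V^l$ for the values at the demands $b^l$.

Assume (8), and let $(X,Z)$ attain $U^{l-1}$. Take any $Z'\in\mathcal R_S(X)$ for the demands $b^l$. Let $Y$ and $Y'$ be the sets of interior consumers captured by $Z$ and $Z'$. Adding the two near-optimality inequalities gives
$$v(Y')\le v(Y)+2\beta|\partial S|/t\le v(Y)+\varepsilon r.$$
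By (8), it follows that $b(Y')\le b(Y)+(\beta+3)\varepsilon r$.

Let $Y_L$ be the set of interior consumers served by the Leader under $(X,Z)$. It is disjoint from $Y$. On passing to $Z'$, the Leader loses only $Y_L\cap Y'$, and
$$b(Y_L\cap Y')\le\tfrac12\big(b(Y_L)+b(Y')\big)\le\tfrac12b(S)+2\beta\varepsilon r.$$
Converting from $b$ to $b^{l-1}$ and $b^l$, we obtain
$$V^l\ge U^{l-1}-\tfrac12b^l(S)-4\beta\varepsilon r.$$
Since all $U^l$ lie in $[0,\beta r]$, some $l\in\{1,\dots,q\}$ satisfies $U^l\le U^{l-1}+\beta\varepsilon r$. For this $l$, the set $S$ is settled at the demands $b^l$. Consequently, there is a fixed $l$ for which this happens with probability at least $1/(2q)$.

Let $\Pi$ be the density of the law of $b^l$ relative to the law of $b$. We have $\mathbb E\zeta'(b_j)=0$, and $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$. Therefore
$$\mathbb E\,\Pi^2=\prod_{j\in S\setminus S'}\mathbb E\frac1{1-lt\zeta'(b_j)}\le\exp\big(2q^2t^2r\|\zeta'\|_\infty^2\big)=:C_0,$$
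where $C_0$ does not depend on $r$. By the Cauchy–Schwarz inequality, $S$ is settled at the demands $b$ with probability at least $p=1/(4q^2C_0)$. □

**Theorem 2.** *Fix $\Delta$, $\beta>1$, and $\delta\in(0,1)$. There is an algorithm that, for a network of $\mathcal N(\Delta)$ with demands in $[1,\beta]$, uses polynomially many arithmetic operations and returns $X$, $LB$, and $UB$ with $LB\le L(X)\le L^*\le UB$. If the demands are independent and uniform on $[1,\beta]$, or on a sufficiently fine equally spaced grid in this interval, then*
$$UB-LB\le(1/2+\delta)B$$
*with probability at least $1-\delta$.*

*Proof.* Put $\varepsilon=\delta^2/(9\beta)$. By the separator theorem [11], a planar graph with $m$ vertices and degree at most $\Delta$ can be bisected in polynomial time by removing $O(\Delta\sqrt m)$ edges. Recursive bisection gives nested partitions $\mathcal P_i$, for $2^i\le n$, whose parts have sizes in $[2^i,2^{i+1}]$ and are joined by $O(\Delta n2^{-i/2})$ edges.

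Every consumer in $\partial S$ is within $\Delta$ edges of an edge leaving $S$. Thus, for some $c=c(\Delta)$,
$$\sum_{S\in\mathcal P_i}|\partial S|\le cn2^{-i/2}.\tag{9}$$
Call $S$ *compact* if $|\partial S|\le c_1\sqrt{|S|}$, where $c_1=2c/\varepsilon$. By (9), the noncompact parts of each $\mathcal P_i$ contain at most $\varepsilon n$ vertices.

Take $p$ and $r_0$ from Lemma 8, and choose $T$ with $(1-p/2)^{T/2}\le\varepsilon$. Choose constant levels $i_1<\dots<i_T$, spaced at least $\log_2(2/\varepsilon)$ apart, with $2^{i_1}\ge r_0$ and $c2^{-i_1/2}\le\varepsilon$. If $n<2^{i_T}$, solve the problem by enumeration.

Otherwise, compute $U$, $V$, and $X_S$ by enumeration for all parts at these levels; their sizes are bounded. Form $\mathcal P$ from the maximal settled parts and from the parts of $\mathcal P_{i_1}$ not contained in them. Return the output of Lemma 7.

At most $2\varepsilon n$ vertices lie in more than $T/2$ noncompact parts. For any other vertex, reveal the demands along its increasing chain of $T$ parts. By Lemma 8, each compact part of the chain is settled with conditional probability at least $p$, whatever was revealed in the preceding part.

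For a sufficiently fine grid, the same holds with $p/2$. Indeed, being settled is a Boolean combination of boundedly many linear inequalities in boundedly many demands, so its probability changes by at most a constant times the mesh.

The number $n'$ of vertices in no settled part therefore satisfies $\mathbb En'\le3\varepsilon n$. By (9), $n_\partial\le\varepsilon n$. Hence
$$UB-LB\le B/2+6\beta\varepsilon n+\beta n'.$$
The last two terms have total expectation at most $9\beta\varepsilon n=\delta^2n$. Since $B\ge n$, Markov's inequality completes the proof. □

For uniform demands, the least share of the market that can be guaranteed as the error on all classes $\mathcal N(\Delta)$ thus lies between $1/4$ and $1/2$, unless the polynomial hierarchy collapses. We do not determine its exact value. The constants in both theorems are very large, and the algorithm is not meant for practical computation. Theorem 1 also uses exact values of the Follower's costs, so it does not cover the case in which these costs are random as well.

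## REFERENCES

1. M. Aizenman and J. Wehr, "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," Commun. Math. Phys. **130**, 489–528 (1990).
2. B. S. Baker, "Approximation Algorithms for NP-Complete Problems on Planar Graphs," J. ACM **41**, 153–180 (1994).
3. V. L. Beresnev, "Upper Bounds for Objective Functions of Discrete Competitive Facility Location Problems," J. Appl. Indust. Math. **3** (4), 419–432 (2009).
4. V. L. Beresnev and A. A. Mel'nikov, "Approximate Algorithms for the Competitive Facility Location Problem," J. Appl. Indust. Math. **5** (2), 180–190 (2011).
5. P. Dario, M. Harel, and R. Peled, "Quantitative Disorder Effects in Low-Dimensional Spin Systems," arXiv:2101.01711.
6. M. de Berg, S. Kisfaludi-Bak, and M. Mehr, "On One-Round Discrete Voronoi Games," arXiv:1902.09234.
7. B. Derrida, "Random-Energy Model: An Exactly Solvable Model of Disordered Systems," Phys. Rev. B **24**, 2613–2626 (1981).
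8. G. D. Forney, *Concatenated Codes* (MIT Press, Cambridge, 1966).
9. R. M. Karp and R. J. Lipton, "Some Connections between Nonuniform and Uniform Complexity Classes," in *Proc. 12th ACM Symposium on Theory of Computing* (1980), pp. 302–309.
10. D. Lichtenstein, "Planar Formulae and Their Uses," SIAM J. Comput. **11**, 329–343 (1982).
11. R. J. Lipton and R. E. Tarjan, "A Separator Theorem for Planar Graphs," SIAM J. Appl. Math. **36**, 177–189 (1979).
12. L. H. Loomis and H. Whitney, "An Inequality Related to the Isoperimetric Inequality," Bull. Amer. Math. Soc. **55**, 961–962 (1949).
13. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," J. Appl. Indust. Math. **8** (4), 557–567 (2014).
14. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching Is as Easy as Matrix Inversion," Combinatorica **7**, 105–113 (1987).
15. H. Noltemeier, J. Spoerhase, and H.-C. Wirth, "Multiple Voting Location and Single Voting Location on Trees," Europ. J. Oper. Res. **181**, 654–667 (2007).
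16. D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," J. ACM **51**, 385–463 (2004).
17. C. Wrathall, "Complete Sets and the Polynomial-Time Hierarchy," Theoret. Comput. Sci. **3**, 23–33 (1976).
18. A. D. Wyner, "The Wire-Tap Channel," Bell Syst. Tech. J. **54**, 1355–1387 (1975).
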